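# ADAPTING TO THE PARAMETER SPACE AND TO THE LOSS: A REDUCTION TO DETERMINISTIC RECOVERY

Claude

*Autonomous unpublished manuscript*

A theory is developed for estimators in Gaussian white noise which must meet $m$ requirements at once, each consisting of a convex parameter space and a seminorm loss. The spaces need not be nested and the losses need not be related. Suppose that the spaces share a point and that each requirement may fail with probability $\delta\le c/m^2$. Then the best joint accuracy is, up to absolute constants, the largest individual minimax error plus the error of a deterministic recovery problem with noise level $\sqrt{2\log(1/\delta)/n}$. The formula is asymptotically exact when $\delta\to0$, $\log m=o(\log(1/\delta))$ and the second term dominates. A parallel characterization holds for moments of order at least $2\vee\log m$.

Two applications concern shrinking neighborhoods. One estimator attains the optimal adaptive rate on every interval and in every $L_u$ norm, over Besov bodies with $1/p<s<r$, where $r$ is the regularity of the wavelet. In contrast, adaptation to local smoothness limits global superefficiency by a power of $n$, through an obstruction which no bounded number of the requirements reveals.

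## 1. Introduction

Adaptive estimators are usually designed for one loss and a range of parameter spaces. A curve estimate, however, is read at points, over short intervals and as a whole. Cai and Low (2005a) studied this through the mean squared error over neighborhoods of every size. For Hölder classes they found the cost of superefficiency and of adaptation on each given neighborhood. They then proposed the harder goal of adapting to the smoothness and the neighborhood together, and showed that block thresholding comes within a factor $\log\log n$ of it. Schmidt-Hieber (2013) constructed an estimator which is adaptive over Hölder balls for all global $L_u$ losses. He asked when simultaneously optimal estimators exist in general, and whether there is a generic way to build them.

These questions have a common form. We are given pairs $(F_i,N_i)$ of a parameter space and a loss. We want one estimator $\hat f$ for which $N_i(\hat f-f)$ is small whenever $f\in F_i$. When does it exist?

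General answers are known when the loss is fixed. For a linear functional on a convex set, the minimax risk is governed by a modulus of continuity and corresponds to a problem of optimal recovery. See Donoho and Liu (1991) and Donoho (1994). The cost of adaptation found by Lepski (1990) and Brown and Low (1996) is governed by a between-class modulus [Cai and Low (2005b)]. For one seminorm and finitely many compact convex sets, Juditsky and Nemirovski (2021) reduce adaptation to pairs of sets. See also Goldenshluger (2009). For many losses, Donoho, Johnstone, Kerkyacharian and Picard (1995) and Goldenshluger and Nemirovski (1997) treat particular smoothness scales, up to logarithmic factors.

The general results just mentioned compare hypotheses two at a time. This is not enough when the space and the loss both vary: any bounded number of requirements can be compatible while the whole list is not. We show that, for convex spaces and at high confidence, every obstruction beyond the individual minimax errors is already present when the noise is replaced by a deterministic perturbation of small $L_2$ norm. White noise has infinite $L_2$ norm, so the data cannot be treated as such a perturbation. The main work is to construct a statistic which can.

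Section 2 states the characterization and Section 3 describes the statistic. Section 4 applies the theory to shrinking neighborhoods. Section 5 discusses its limits, and Section 6 contains the proofs.

## 2. Joint adaptation and deterministic recovery

Let $H$ be a separable Hilbert space with norm $\|\cdot\|$. We observe

$$Y=f+\sigma\xi,\qquad \sigma=n^{-1/2},\tag{1}$$

where $\xi$ has independent $N(0,1)$ coordinates in an orthonormal basis. Let $V$ be a separable Banach space continuously embedded in $H$, such as $C[0,1]$ in $L_2[0,1]$. Estimators take values in $V$. All statistics may be randomized.

A *requirement* is a pair $(F,N)$, where $F\subset V$ is nonempty and convex and $N$ is a continuous seminorm on $V$. Target rates are absorbed into $N$. Superefficiency at $f_0$, for example, is the requirement $(\{f_0\},BN)$ with $B$ large.

### 2.1. The characterization

For a list $(F_i,N_i)$, $1\le i\le m$, let $Q(\delta)$ be the infimum of those $r$ for which some estimator satisfies

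$$P_f\{N_i(\hat f-f)>r\}\le\delta\qquad\text{for all }i\text{ and all }f\in F_i.$$

Write $R(F,N)$ for the value of $Q(1/4)$ when the list consists of the single pair $(F,N)$. It is at most twice the root minimax mean squared error. Put $R=\max_iR(F_i,N_i)$, which we assume finite.

The deterministic problem is to recover $f$ from a point $x\in H$ with $\|x-f\|\le\varepsilon$. Its optimal error is

$$\Omega(\varepsilon)=\sup_{x\in H}\ \inf_{g\in V}\ \sup\{N_i(g-f):\ i\le m,\ f\in F_i,\ \|f-x\|\le\varepsilon\},$$

with $\sup\varnothing=0$. This quantity depends only on the geometry of the spaces and the losses.

**THEOREM 1.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $0<\delta\le1/4$, $t=\sqrt{2\log(1/\delta)}$ and $a=\sqrt{2\log m}$. For every list of $m$ requirements,*

$$R\le Q(\delta)\le C_\eta R+\Omega\big((1+\eta)\sigma(t+a+C_\eta)\big).\tag{2}$$

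*If $t\ge a+C_\eta$, then also*

$$Q(\delta)\ge(1+\eta)^{-1}\,\Omega\big(\sigma(t-a-C_\eta)\big).\tag{3}$$

No compactness, symmetry or entropy condition is imposed.

**COROLLARY 1.** *Suppose that the $F_i$ have a common point.*

(i) *There is an absolute $c>0$ such that, for $\delta\le c/m^2$ and up to absolute constants,*

$$Q(\delta)\asymp R+\Omega\Big(\sqrt{2\log(1/\delta)/n}\Big).$$

(ii) *Along any sequence of problems with $\delta\to0$, $\log m=o(\log(1/\delta))$, $0<\Omega(\sigma t)<\infty$ and $R=o(\Omega(\sigma t))$,*

$$Q(\delta)=(1+o(1))\,\Omega\Big(\sqrt{2\log(1/\delta)/n}\Big).$$

Under the conditions of (i), a list of rates is therefore jointly attainable if and only if each rate is attainable alone and the list is attainable under deterministic noise.

### 2.2. Moments of the loss

For $\nu\ge2$ let

$$A_\nu=\inf_{\hat f}\max_i\sup_{f\in F_i}\big(E_fN_i(\hat f-f)^\nu\big)^{1/\nu}.$$

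Rare large errors now matter, so the constraint $\|f-x\|\le\varepsilon$ is replaced by a discount:

$$\Gamma(\varepsilon)=\sup_{x\in H}\ \inf_{g\in V}\ \max_i\ \sup_{f\in F_i}N_i(g-f)\,e^{-\|f-x\|^2/\varepsilon^2}.$$

**THEOREM 2.** *There is an absolute constant $C$ such that, for every list and every $\nu\ge2$,*

$$\max\{R/2,\ \Gamma(\sigma\sqrt\nu)\}\le A_\nu\le CR+4\Gamma\big(C\sigma\sqrt{\nu+\log m}\big).$$

*If the $F_i$ have a common point, the two bounds differ by at most an absolute multiple of $\sqrt{1+\nu^{-1}\log m}$.*

For spaces with a common point this determines the order of the mean squared error when $m$ is bounded, and the order of $A_\nu$ whenever $\nu\ge2\vee\log m$.

Some restriction on $\delta$ or $\nu$ is needed. Let $V=H$, let the $F_i$ be $m$ orthogonal lines through zero and let $N_i=\|\cdot\|$. Then $R$, $\Omega(\sigma)$ and $\Gamma(\sigma)$ are $O(\sigma)$. By Fano's inequality, $Q(1/4)$ and $A_2$ are at least of order $\sigma\sqrt{\log m}$.

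### 2.3. Connection to two-point bounds

Let $\omega(\varepsilon;F,G,N)$ be the supremum of $N(f-g)$ over $f\in F$ and $g\in G$ with $\|f-g\|\le\varepsilon$. In two cases $\Omega$ reduces to this modulus.

CASE 1 (Nested spaces, arbitrary losses). Choose $g$ within $\varepsilon$ of $x$ in the smallest space which has such a point. This gives

$$\Omega(\varepsilon)\le\max_i\omega(2\varepsilon;F_i,F_i,N_i)\le2\Omega(\varepsilon).$$

CASE 2 (Arbitrary spaces, one loss). If $N_i=N/r_i$, choose $g$ within $\varepsilon$ of $x$ in the available space with the smallest $r_i$. This gives

$$\Omega(\varepsilon)\le\max_{i,j}\frac{\omega(2\varepsilon;F_i,F_j,N)}{r_i\vee r_j}\le2\Omega(\varepsilon).$$

In both cases the second inequality follows by taking $x$ to be a midpoint. Section 4.2 gives a natural problem in which pairs do not suffice.

## 3. Construction of the estimator

### 3.1. Convex functionals

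A convex Lipschitz functional, such as $\|f\|$, need not be estimable uniformly over $H$. It is nevertheless possible to find one point at which many such functionals exceed their true values by at most a parametric amount.

**THEOREM 3.** *Let $\varphi_1,\varphi_2,\dots$ be convex 1-Lipschitz functions on $H$. Let $w_i>0$ with $\sum w_i<1$, and put $a_i=\sqrt{2\log(1/w_i)}$. There is an $H$-valued statistic $\hat x$ such that, for all $f\in H$, all $i$ and all $t\ge0$,*

$$P_f\{\varphi_i(\hat x)>\varphi_i(f)+\sigma(a_i+t)\}\le e^{-t^2/2}.$$

In particular, given $m\ge2$ convex sets, $\hat x$ is with high probability within $O(\sqrt{\log m/n})$ of all those which contain $f$, whatever their size.

The statistic is obtained by revealing the data gradually, keeping a multiplicative weight for each functional, and averaging over time the minimizer of the weighted sum. The one-sided formulation appears in Bousquet, Kane and Moran (2019), for total variation distances to finitely many densities. Multiplicative weights are used for their hypothesis selection problem by Zou (2026), Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026). Zou's weighted median is the analogue of our minimizer. Choosing an action so that a potential cannot increase goes back to Blackwell (1956), and the time average is as in Yang (2000).

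The coefficients of $a_i$ and $t$ cannot be reduced, even for distances to points. Let $\varphi_i(x)=\|x-De_i\|$, $i\le m$, with $e_i$ orthonormal, and let $0<\gamma<1$. Averaging squared distances shows that no point is within $(1-\gamma)D$ of more than $1/\gamma$ of the $De_i$. Hence $P_0\{\varphi_i(\hat x)\le(1-\gamma)D\}\le1/(\gamma m)$ for some $i$. Take $D=\sigma(z+t)$, where $z=\Phi^{-1}(1-1/(\gamma m))\sim\sqrt{2\log m}$. The Neyman–Pearson lemma gives $P_{De_i}\{\varphi_i(\hat x)>(1-\gamma)D\}\ge1-\Phi(t)$.

### 3.2. Replacing white noise by a small perturbation

The next result is the source of all the upper bounds in Sections 2 and 4.

**THEOREM 4.** *Let $(F_i,N_i)$ be a finite or countable list of requirements, and let $r_i>R(F_i,N_i)$. Let $w_i>0$ with $\sum w_i\le1$, and put $a_i=\sqrt{2\log(1/w_i)}$. For every $\eta>0$ there is an $H$-valued statistic $\hat x$ such that, for all $i$, all $f\in F_i$ and all $t\ge0$, the distance*

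$$d_i=\inf\{\|\hat x-f'\|:\ f'\in F_i,\ N_i(f'-f)\le C_\eta r_i\}$$

*satisfies*

$$P_f\{d_i>(1+\eta)\sigma(a_i+C_\eta+t)\}\le e^{-t^2/2}.$$

*The constant $C_\eta$ depends only on $\eta$.*

Thus, for each requirement, $\hat x$ is a slightly perturbed member $f'$ of the right space, and $f'$ is as close to $f$ as a minimax estimator would be. The function $f'$ depends on the requirement, but $\hat x$ does not.

The proof applies Theorem 3 to the intersections of each $F_i$ with balls around pilot estimates. Juditsky and Nemirovski (2021) test such sets against each other in pairs.

## 4. Shrinking neighborhoods

Let $H=L_2[0,1]$ and $\varepsilon_n=\sqrt{\log n/n}$. For an interval $I\subset[0,1]$ and $1\le u\le\infty$ put

$$N_{I,u}(g)=\Big(\frac1{|I|}\int_I|g|^u\Big)^{1/u}.$$

This is the supremum over $I$ when $u=\infty$, and $|g(z)|$ when $I=\{z\}$. The risk of Cai and Low (2005a) is $E_fN_{I,2}(\hat f-f)^2$. We write $F(\alpha,M)$ for their Hölder class.

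### 4.1. Adaptation over smoothness, neighborhoods and norms

Take $V=C[0,1]$. Fix a compactly supported wavelet basis on the interval with $r\ge1$ continuous derivatives and $r$ vanishing moments [Cohen, Daubechies and Vial (1993)]. Let $\theta_j$ be the vector of the $2^j$ coefficients of $f$ at level $j\ge j_0$. For $1\le p,q\le\infty$, $1/p<s<r$ and $\beta=s-1/p$, the Besov body is

$$F=B^s_{p,q}(M)=\Big\{f:\ \big\|\big(2^{j(\beta+1/2)}\|\theta_j\|_{\ell_p}\big)_{j\ge j_0}\big\|_{\ell_q}\le M\Big\}.$$

With $h=\varepsilon_n^{2/(2\beta+1)}$, define

$$\Psi_n(F,I,u)=R(F,N_{I,u})+h^\beta\Big(\frac{h}{h\vee|I|}\Big)^{1/(u\vee2)}.\tag{4}$$

**THEOREM 5.** (i) *There is an estimator $\hat f_n$, depending only on $n$ and the basis, such that for each such $F$, all $n\ge n_F$, all intervals $I$ and all $1\le u\le\infty$,*

$$\sup_{f\in F}E_fN_{I,u}(\hat f_n-f)^2\le C_F\,\Psi_n(F,I,u)^2.$$

(ii) *Let $\gamma>0$ and $n\ge n_{F,\gamma}$. Every estimator $T$ with $E_0N_{I,u}(T)^2\le n^{-\gamma}\Psi_n(F,I,u)^2$, even one designed for $F$, $I$ and $u$, has maximum risk over $F$ at least $c_{F,\gamma}\Psi_n(F,I,u)^2$.*

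The condition in (ii) is the kind of superefficiency which adaptation to a smoother class entails. Since $F(\alpha,M)\subset B^\alpha_{\infty,\infty}(CM)$ for $\alpha<r$, part (i) gives

$$\sup_{f\in F(\alpha,M)}E_fN_{I,2}(\hat f_n-f)^2\le C\Big(n^{-2\alpha/(2\alpha+1)}+\frac{\log n}{n(h\vee|I|)}\Big).$$

These are the optimal rates in all three regimes of Theorem 3 of Cai and Low (2005a). They are now attained by one estimator, without the factor $\log\log n$.

For $I=[0,1]$, the second term in (4) is dominated by the classical minimax lower bounds $n^{-s/(2s+1)}$ and $h^{\beta+1/u}$ [Donoho et al. (1995)]. Hence $\hat f_n$ is also rate minimax for every global $L_u$ loss on these Besov bodies. Schmidt-Hieber (2013) had raised the question of going beyond Hölder balls.

### 4.2. Local adaptation and global superefficiency

Theorem 2 of Cai and Low (2005a) shows that a rate minimax estimator can have exponentially small integrated risk at any chosen $f_0\in F(\alpha,M)$. This changes when the estimator must also profit from smoothness which holds only locally.

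Let $V=H$ and $0<\alpha<\beta\le1$. Put $c_n=\varepsilon_n^{2/(2\alpha+1)}$ and $h_n=\varepsilon_n^{2/(2\beta+1)}$. Take $k\ge1$ disjoint windows $J_j=[z_j-h_n,z_j+h_n]\subset[0,1]$, and let $I_j=[z_j-c_n,z_j+c_n]$. Let $G_j$ consist of the functions in $L_2$ which are $\beta$-Hölder with constant $M$ on $J_j$. Let $\mathcal T(A)$ be the set of estimators which attain the adaptive rate in each window:

$$\sup_{f\in G_j}E_fN_{I_j,2}(T-f)^2\le Ah_n^{2\beta},\qquad j=1,\dots,k.$$

**THEOREM 6.** (i) *For each sufficiently large $A$ and all large $n$, uniformly in $k$ and in the windows,*

$$\sup_{f_0\in F(\alpha,M)}\ \inf_{T\in\mathcal T(A)}E_{f_0}\|T-f_0\|^2\asymp\frac{k\log n}{n}.$$

*The upper bound is attained by estimators which are also rate minimax over $F(\alpha,M)$ in $L_2$.*

(ii) *There is a function $f_*\in F(\alpha,M)$, depending only on $\alpha$ and $M$, with the following property. Suppose that $E_fT_n(z)^2\le n^{-2\beta/(2\beta+1)+o(1)}$, uniformly over $z$ and over the $f\in F(\alpha,M)$ which vanish within distance $h_n$ of $z$. Then for some $c>0$ and all large $n$,*

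$$E_{f_*}\|T_n-f_*\|^2\ge c(\log n)^{-3}\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}.$$

By (i), any bounded number of the local requirements allows risk $O(\log n/n)$ at every $f_0$. With $k\asymp1/h_n$ they force risk of order $(\log n/n)^{2\beta/(2\beta+1)}$ at some $f_0$. No criterion which examines a bounded number of requirements at a time can therefore characterize joint adaptation, even up to logarithms.

The hypothesis of (ii) is a weak form of spatial adaptivity. If it holds for $\beta$ arbitrarily close to $\alpha$, the risk at the fixed function $f_*$ is at least $n^{-2\alpha/(2\alpha+1)-o(1)}$. Such an estimator cannot be superefficient there by any power of $n$, even if it is designed with $f_*$ in mind.

## 5. Discussion

Theorems 1 and 2 separate joint adaptation into two tasks. The first is the ordinary minimax problem for each requirement, whose solution is used as a black box. The second involves no probability. The same proofs apply to indirect observations $Y=Kf+\sigma\xi$, with $K:V\to H$ bounded and linear, when $\|f-x\|$ is replaced by $\|Kf-x\|$.

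The theory has limits. For mean squared error and a long list, Theorem 2 leaves a factor $\sqrt{\log m}$ in the root risk, although no such factor remains in Theorems 5 and 6. Convexity of the spaces is essential to our proofs. We make no claim of computational efficiency.

## 6. Proofs

The letters $C$ and $c$ denote positive constants whose values may change between occurrences. The laws $P_f$, $f\in H$, are mutually equivalent.

### 6.1. Preparatory results

The first lemma is the change of measure behind the constrained risk inequality of Brown and Low (1996).

**LEMMA 1.** *Let $D=\|x-f\|/\sigma$. For every statistic $U\ge0$ and every $\nu>1$,*

$$E_xU\le(E_fU^\nu)^{1/\nu}\,e^{D^2/(2(\nu-1))}.$$

*If $P_f(B)\le e^{-t^2/2}$ and $D<t$, then $P_x(B)\le e^{-(t-D)^2/2}$.*

PROOF. We have $E_f(dP_x/dP_f)^b=e^{b(b-1)D^2/2}$. Hölder's inequality with $b=\nu/(\nu-1)$ gives the first claim. The second is trivial if $D=0$. Otherwise take $U=1_B$ and $\nu=t/(t-D)$. □

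**LEMMA 2.** *Let $\lambda\ge1$. Replacing $\sigma$ by $\lambda\sigma$ multiplies $R(F,N)$ by at most $\lambda$. If the $F_i$ have a common point, then $\Omega(\lambda\varepsilon)\le\lambda\Omega(\varepsilon)$ and $\Gamma(\lambda\varepsilon)\le\lambda\Gamma(\varepsilon)$.*

PROOF. Let $f_0$ be a point of $F$, or the common point. The map $\Lambda x=f_0+(x-f_0)/\lambda$ sends each space into itself. It divides noise levels, distances and losses by $\lambda$. Given a rule $T$ for the smaller noise level, use $\Lambda^{-1}\circ T\circ\Lambda$. □

The next lemma is the reverse hypercontractive inequality of Borell (1982), with exponents $1/2$ and $-K$.

**LEMMA 3.** *Let $\xi,\xi'$ be independent standard Gaussian sequences, let $K>0$ and let $\rho=(2K+2)^{-1/2}$. For measurable $G$ with values in $[0,1]$, put $\pi=E[G(\rho\xi'+\sqrt{1-\rho^2}\,\xi)\mid\xi']$. Then $E\pi^{-K}\le(E\,G(\xi)^{1/2})^{-2K}$.*

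**LEMMA 4.** *The wavelets satisfy $\|\sum_kb_k\psi_{jk}\|_\infty\le C2^{j/2}\max_k|b_k|$. Let $\chi$ be smooth and compactly supported, and let $F$ be as in Section 4.1. There is $b_0>0$ such that $b\ell^\beta\chi((\cdot-z)/\ell)\in F$ whenever $0\le b\le b_0$, $z\in[0,1]$ and $0<\ell\le1$.*

PROOF. The first claim follows from the bounded overlap of the supports. For the second, take $b=1$. If $2^j\ell\le1$, level $j$ has $O(1)$ nonzero coefficients, of size $O(\ell^{\beta+1}2^{j/2})$. Otherwise it has $O(2^j\ell)$, of size $O(\ell^\beta2^{-j/2}(2^j\ell)^{-r})$ by the vanishing moments. Hence

$$2^{j(\beta+1/2)}\|\theta_j\|_{\ell_p}\le C\min\{(2^j\ell)^{\beta+1},(2^j\ell)^{s-r}\}.$$

The sum of these bounds over $j$ is bounded uniformly in $\ell$. □

### 6.2. Proofs of the general results

PROOF OF THEOREM 3. By scaling, take $\sigma=1$. We prove that

$$E_f\exp\{y(\varphi_i(\hat x)-\varphi_i(f))\}\le e^{ya_i+y^2/2},\qquad y\ge0.\tag{5}$$

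The theorem then follows from Markov's inequality with $y=t$. Fix $\kappa>0$ with $e^\kappa\sum w_i<1$. Consider first the functions $\varphi_1,\dots,\varphi_m$.

*Step 1: the weighted minimizer.* Put $v_i=e^\kappa w_i$ and $v_0=1-\sum_{i=1}^m v_i$. Let $\psi_0(x)=\|x\|^2/2$, and for $i\ge1$ let

$$\psi_i(x)=\inf_{x'}\Big\{a_i\varphi_i(x')+\frac{a_i^2}{4\kappa}\|x-x'\|^2\Big\}.$$

This Moreau envelope is convex and has a Lipschitz gradient. It satisfies

$$\|\nabla\psi_i\|\le a_i,\qquad a_i\varphi_i-\kappa\le\psi_i\le a_i\varphi_i.$$

For $\ell\in\mathbb R^{m+1}$, let $x(\ell)$ minimize the strongly convex function $\sum_{i=0}^me^{\ell_i}\psi_i$. Put $g_i(\ell)=\nabla\psi_i(x(\ell))$. Then

$$\sum_{i=0}^me^{\ell_i}g_i(\ell)=0.\tag{6}$$

Since $g_0=x$, equation (6) shows that $x(\ell)$ is locally bounded. Strong convexity gives

$$e^{\ell_0}\|x(\ell)-x(\ell')\|\le\Big\|\sum_ie^{\ell_i}g_i(\ell')\Big\|=\Big\|\sum_i(e^{\ell_i}-e^{\ell_i'})g_i(\ell')\Big\|.$$

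Thus $x$ and the $g_i$ are locally Lipschitz in $\ell$.

*Step 2: the weights.* Let $X_s=sY+b_s$ for $0\le s\le1$, where the coordinates of $b$ are independent Brownian bridges, independent of $Y$. Under $P_f$ we have $X_s=sf+B_s$, where $B$ is a cylindrical Brownian motion. Consider the system

$$d\ell_i=\Big(\langle g_i,x\rangle-\tfrac12\|g_i\|^2\Big)ds-\langle g_i,dX_s\rangle,\qquad\ell_i(0)=\log v_i,\tag{7}$$

with $x$ and $g_i$ evaluated at $\ell(s)$. Its coefficients are locally Lipschitz. Under $P_0$ it therefore has a unique strong solution up to an explosion time $\zeta$.

Itô's formula gives $de^{\ell_i}=e^{\ell_i}\langle g_i,x\,ds-dX_s\rangle$. By (6), $\sum_ie^{\ell_i}$ remains equal to one. In particular,

$$\ell_i(s)\le0\qquad\text{for all }i\text{ and }s.\tag{8}$$

For $i=0$ this reads

$$\tfrac12\int_0^s\|x\|^2\le\log(1/v_0)+\int_0^s\langle x,dX\rangle.$$

Localization and monotone convergence give

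$$E_0\int_0^{\zeta\wedge1}\|x\|^2ds\le2\log(1/v_0).\tag{9}$$

Since $\|g_i\|\le a_i$ for $i\ge1$, all the integrals in (7) have finite limits at $\zeta\wedge1$. There is therefore no explosion on $[0,1]$. By Girsanov's theorem, the same functional of $X$ solves (7) under every $P_f$. Define

$$\hat x=\int_0^1x(\ell(s))\,ds.$$

*Step 3: the bound.* Let $i\ge1$. Convexity gives $\langle g_i,x-f\rangle\ge\psi_i(x)-\psi_i(f)$. Also $\log v_i=\kappa-a_i^2/2$. By (7), (8) and Jensen's inequality,

$$
\begin{aligned}
0\ge\ell_i(1)&\ge\kappa-a_i^2+\psi_i(\hat x)-\psi_i(f)-\int_0^1\langle g_i,dB\rangle\\
&\ge a_i\big(\varphi_i(\hat x)-\varphi_i(f)\big)-a_i^2-\int_0^1\langle g_i,dB\rangle.
\end{aligned}
$$

Hence $\varphi_i(\hat x)-\varphi_i(f)\le a_i+\int_0^1\langle g_i/a_i,dB\rangle$. The last martingale has quadratic variation at most one, and (5) follows.

*Step 4: countably many functions.* Let $\hat x_m$ be the statistic for the first $m$ functions. Since $v_0\ge1-e^\kappa\sum w_i$, inequality (9) shows that $(\hat x_m)$ is bounded in $L_2(P_0;H)$. By weak compactness and Mazur's lemma, there are convex combinations of $\{\hat x_j:j\ge m\}$ which converge in that space as $m\to\infty$. A subsequence converges to a statistic $\hat x$ almost surely under $P_0$, and so under every $P_f$. The function $e^{y\varphi_i}$ is convex and continuous. Thus (5) passes to the convex combinations and, by Fatou's lemma, to $\hat x$. □

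REMARK. Let $Z$ be auxiliary data, independent of $Y$, whose laws under different $f$ are equivalent. Suppose that each $\varphi_i$ is selected from a countable collection by a measurable function of $Z$. Then $\hat x$ can be chosen so that (5) holds conditionally on $Z$. Indeed, $\hat x_m$ is defined separately for each of the countably many values of $(\varphi_1,\dots,\varphi_m)$. Step 4 is then carried out on the joint probability space, with the indicator of an arbitrary $Z$-measurable event inside the expectation.

PROOF OF THEOREM 4. Choose $\vartheta\in(0,1)$ with $(1+\vartheta)(1-\vartheta)^{-1/2}\le1+\eta$. Put

$$K=2/\vartheta^2,\qquad\lambda^2=(2K+2)/\vartheta.$$

Let $\xi_0,\xi_1,\dots$ be independent auxiliary white noises. As in Nemirovski (2000), split the data into

$$Y'=Y+\sigma\sqrt{\tfrac{1-\vartheta}{\vartheta}}\,\xi_0,\qquad Y''=Y-\sigma\sqrt{\tfrac{\vartheta}{1-\vartheta}}\,\xi_0.$$

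These are independent observations of $f$, with noise levels $\sigma\vartheta^{-1/2}$ and $\sigma''=\sigma(1-\vartheta)^{-1/2}$. Write $Y'=f+\sigma\vartheta^{-1/2}\xi'$. With $\rho$ as in Lemma 3, set

$$Y^{(l)}=Y'+\sigma\sqrt{\lambda^2-1/\vartheta}\;\xi_l=f+\lambda\sigma\big(\rho\xi'+\sqrt{1-\rho^2}\,\xi_l\big),\qquad l\ge1.$$

By Lemma 2 there is an estimator $T_i$ for noise level $\lambda\sigma$ with $P_f\{N_i(T_i-f)\le\lambda r_i\}\ge3/4$ on $F_i$. Since $r_i>R(F_i,N_i)$ and $V$ is separable, we may round $T_i$ so that it takes countably many values. Apply it to each $Y^{(l)}$ with independent randomization, and put

$$S_{il}=\{g\in F_i:\ N_i(g-T_i(Y^{(l)}))\le\lambda r_i\}.$$

Let $\varphi_{il}$ be the distance in $H$ to this convex set, or zero if the set is empty. Construct $\hat x$ from $Y''$ by Theorem 3 and the Remark, with weights $w_i/(2l^2)$. Their sum is less than one, and the corresponding constants satisfy $a_{il}\le a_i+2+2\sqrt{\log l}$.

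Fix $i$ and $f\in F_i$. Let $\tau$ be the first $l$ with $f\in S_{il}$. Given $Y'$, these events are independent with a common probability $\pi$. Lemma 3 gives $E\pi^{-K}\le(4/3)^{2K}\le e^K$. Since $e^{-l\pi}\le(K/(el))^K\pi^{-K}$,

$$P_f(\tau>l)=E(1-\pi)^l\le(K/l)^K.$$

Take $l=\lceil Ke^{t^2/(2K)}\rceil$. Outside an event of probability at most $e^{-t^2/2}$,

$$2\sqrt{\log\tau}\le2\sqrt{\log(2K)}+\vartheta t.$$

Every $f'\in S_{i\tau}$ satisfies $N_i(f'-f)\le2\lambda r_i$. If $C_\eta\ge2\lambda$, it follows that $d_i\le\varphi_{i\tau}(\hat x)$. Also $\varphi_{i\tau}(f)=0$. The conditional form of (5) therefore gives $d_i\le\sigma''(a_{i\tau}+t)$ outside another event of probability at most $e^{-t^2/2}$. Thus

$$P_f\Big\{d_i>(1+\eta)\sigma\big(a_i+2+2\sqrt{\log(2K)}+t\big)\Big\}\le2e^{-t^2/2}.$$

Replacing $t$ by $t+2$ removes the factor 2. □

PROOF OF THEOREM 1. The inequality $R\le Q(\delta)$ is immediate.

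*Upper bound.* Apply Theorem 4 with $w_i=1/m$ and all $r_i$ equal to some $r>R$. Round $\hat x$ to a point $\tilde x$ of a countable dense subset of $H$, with $\|\tilde x-\hat x\|\le\sigma$. Put $\varepsilon=(1+\eta)\sigma(a+C_\eta+2+t)$. We may assume $\Omega(\varepsilon)<\infty$; let $\gamma>\Omega(\varepsilon)$. For each $x$ in the dense set, choose $g(x)$ for which the inner supremum in the definition of $\Omega(\varepsilon)$ is at most $\gamma$.

Let $f\in F_i$. With probability at least $1-\delta$ there is $f'\in F_i$ with $\|\tilde x-f'\|\le\varepsilon$ and $N_i(f'-f)\le C_\eta r$. Then $N_i(g(\tilde x)-f)\le\gamma+C_\eta r$. Let $r\downarrow R$ and $\gamma\downarrow\Omega(\varepsilon)$, and enlarge $C_\eta$, to obtain (2).

*Lower bound.* Enlarge $C_\eta$ so that $b=e^{-(a+C_\eta)^2/2}$ satisfies $mb\le(\eta\wedge1)/4$. Let $T$ attain accuracy $r$ in the definition of $Q(\delta)$, and fix $x\in H$. Let $S_i$ be the set of $f\in F_i$ with $\|f-x\|\le\sigma(t-a-C_\eta)$, and discard the $i$ for which it is empty. By Lemma 1,

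$$P_x\{N_i(T-f)>r\}\le b\qquad\text{for all }f\in S_i.$$

Choose $f_i\in S_i$. As $2b<1$, every $f\in S_i$ satisfies $N_i(f-f_i)\le2r$. For large $L$ the event

$$B=\{\|T\|_V\le L,\ N_i(T-f_i)\le r\text{ for all }i\}$$

has $P_x(B)\ge1/2$. Put $g=E_x(T\mid B)$. For $f\in S_i$ we have $N_i(T-f)\le3r$ on $B$, so

$$N_i(g-f)\le r+2r\,P_x\{N_i(T-f)>r\mid B\}\le r(1+4b)\le(1+\eta)r.$$

The same $g$ serves for all $i$ and all $f\in S_i$. Since $x$ was arbitrary, (3) follows. □

PROOF OF COROLLARY 1. For (i), take $\eta=1$. If $c$ is small enough, then $a\le t/\sqrt2$ and $C_1\le t/10$. The arguments of $\Omega$ in (2) and (3) then lie between $\sigma t/6$ and $4\sigma t$, and Lemma 2 applies.

For (ii), $a+C_\eta=o(t)$ for each fixed $\eta$. By Lemma 2, all limit points of $Q(\delta)/\Omega(\sigma t)$ lie in $[(1+\eta)^{-1},1+\eta]$. Let $\eta\downarrow0$. □

PROOF OF THEOREM 2. Markov's inequality gives $R\le2A_\nu$. Let $T$ attain the value $A$ in the definition of $A_\nu$. Fix $x$, and put $g=E_x(T\mid\|T\|_V\le L)$. By Lemma 1 and the inequality $2(\nu-1)\ge\nu$, for all $i$ and $f\in F_i$,

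$$N_i(g-f)\le\frac{A\,e^{\|f-x\|^2/(\nu\sigma^2)}}{P_x(\|T\|_V\le L)}.$$

Letting $L\to\infty$ gives $\Gamma(\sigma\sqrt\nu)\le A$.

For the upper bound, take $\tilde x$ as in the proof of (2), with $\eta=1$. Let $\varepsilon=C\sigma\sqrt{\nu+\log m}$ and $\gamma>\Gamma(\varepsilon)$. Choose $g(x)$ with value at most $\gamma$ in the definition of $\Gamma(\varepsilon)$. For $f\in F_i$,

$$N_i(g(\tilde x)-f)\le C_1r+\gamma\,e^{(d_i+2\sigma)^2/\varepsilon^2}.$$

The variable $U=(d_i/(2\sigma)-a-C_1)_+$ satisfies $P_f(U>t)\le e^{-t^2/2}$, so $E_fe^{U^2/4}\le2$. If $C$ is large, then $(d_i+2\sigma)^2/\varepsilon^2\le1+U^2/(4\nu)$. The second term therefore has $L_\nu(P_f)$ norm at most $e2^{1/\nu}\gamma\le4\gamma$. Let $r\downarrow R$ and $\gamma\downarrow\Gamma(\varepsilon)$. The last assertion follows from Lemma 2. □

### 6.3. Proofs for shrinking neighborhoods

Write $\varepsilon=\varepsilon_n$. For at most $n^9$ requirements, Theorem 4 with equal weights and $\eta=1$ gives an absolute constant $L\ge2$ such that $\Delta_i=d_i+2\sigma$ satisfies

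$$P_f(\Delta_i>L\varepsilon)\le n^{-6},\qquad E_f\Delta_i^4\le(L\varepsilon)^4,\qquad f\in F_i.\tag{10}$$

PROOF OF THEOREM 5. Let $\omega_{I,u}$ be the second term of (4). Note that $\varepsilon=h^{\beta+1/2}\le\omega_{I,u}$. Constants may depend on $F$, and $n$ is large.

*Step 1: the estimator.* List the bodies with $\beta\in(0,r)$, with $\beta$, $1/p$ and $1/q$ in $n^{-1}\mathbb Z$, and with $M\in\{1,\dots,n\}$. Pair each with the sup norm. Pair each also with every $N_{I,u}$ for which $I$ has distinct endpoints in $n^{-1}\mathbb Z$ and $u\in[1,n]\cap n^{-1}\mathbb Z$. There are at most $n^9$ pairs. Apply Theorem 4 with $r_i=R(F_i,N_i)+1/n$. Round $\hat x$, within $\sigma$, to an element $x$ of a countable dense set of continuous functions.

Let $Sx$ keep the coarse coefficients of $x$, soft threshold at $L\varepsilon$ those at levels with $2^j\le n$, and delete the rest. Let $\tau$ be the smallest number in $[0,1]$ with

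$$\|(|x-Sx|-\tau)_+\|\le L\varepsilon,$$

and put $\tau=1$ if there is none. Define pointwise

$$\hat f_n=Sx+\max\{-\tau,\min(x-Sx,\tau)\}.$$

*Step 2: deterministic recovery.* Given $F$, round $\beta$, $1/p$ and $1/q$ down and $M$ up. This gives a listed body $F'\supset F$, with parameters marked by primes. Let $f'\in F'$ and $\|x-f'\|\le L\varepsilon$.

Every coefficient of $x$ is within $L\varepsilon$ of the corresponding coefficient $\theta'$ of $f'$. As in Donoho et al. (1995), the thresholding error is at most $\min(|\theta'|,2L\varepsilon)$. Lemma 4 gives

$$\|Sx-f'\|_\infty\le C\sum_{2^j\le1/h}2^{j/2}\varepsilon+C\sum_{2^j>1/h}2^{-j\beta'}\le Ch^\beta=:b_n\le1.\tag{11}$$

Hence $|x-Sx|\le|x-f'|+b_n$, which implies $\tau\le b_n$ and $\|\hat f_n-x\|\le L\varepsilon$. Therefore

$$\|\hat f_n-f'\|_\infty\le2b_n,\qquad\|\hat f_n-f'\|\le2L\varepsilon.$$

With $v=u\vee2$, every $g$ satisfies

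$$N_{I,u}(g)\le\min\big\{\|g\|_\infty,\ \|g\|_\infty^{1-2/v}(\|g\|^2/|I|)^{1/v}\big\}.$$

Thus $N_{I,u}(\hat f_n-f')\le C\omega_{I,u}$ for all $I$ and $u$.

For arbitrary $x$ we still have $\|Sx-Sf'\|_\infty\le C\sqrt n\,\|x-f'\|$. Together with (11) at $x=f'$, this gives $\|\hat f_n-f'\|_\infty\le2+C\sqrt n\,\|x-f'\|$. By (10) and the Cauchy–Schwarz inequality, the event $\Delta_i>L\varepsilon$ contributes $O(\varepsilon^2)$ to the mean square of this bound. Consequently, for every listed loss and every $f\in F$,

$$\big(E_fN_{I,u}(\hat f_n-f)^2\big)^{1/2}\le C\big(R(F',N_{I,u})+\omega_{I,u}\big).\tag{12}$$

*Step 3: removing the grid.* For $f\in F'$, let $\Pi f$ retain the levels $j\le n$. On these levels, each of the three rounded indices changes the Besov norm by a factor of at most 2. Hence $\Pi f\in\lambda F$ with $\lambda=8M'/M$. Also $\|f-\Pi f\|_\infty\le1/n$. An observation of $\Pi f/\lambda$ at noise level $\sigma$ can be simulated from $Y$. It follows that

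$$R(F',N_{I,u})\le\lambda R(F,N_{I,u})+1/n,$$

so (12) holds with $F$ in place of $F'$.

The proof of (11) used only closeness of the coefficients with $2^j\le n$. It therefore applies to $SY$ with probability at least $3/4$, and $R(F,\|\cdot\|_\infty)\le Ch^\beta$. By (12), $e=\hat f_n-f$ satisfies

$$E_f\|e\|_\infty^2\le Ch^{2\beta}.\tag{13}$$

This proves (i) when $|I|\le h$ or $u>n$, because then $\omega_{I,u}\ge h^\beta/2$.

Otherwise, let $I'$ be the largest listed interval inside $I$, and round $u$ down to a listed $u'$. Then $|I\setminus I'|\le2/n$. Since $h\ge4/n$, also $|I'|\ge|I|/2$. As $1-u'/u\le1/n$,

$$N_{I',u}(e)\le N_{I',u'}(e)^{u'/u}\|e\|_\infty^{1-u'/u}\le2N_{I',u'}(e)+2\|e\|_\infty/n.$$

Hence

$$N_{I,u}(e)\le2N_{I',u'}(e)+\Big(\frac2n+\Big(\frac2{n|I|}\Big)^{1/u}\Big)\|e\|_\infty.$$

The coefficient of $\|e\|_\infty$ is at most $2(h/|I|)^{1/(u\vee2)}$. Moreover $N_{I',u'}\le2N_{I,u}$ and $\omega_{I',u'}\le2\omega_{I,u}$. Part (i) now follows from (12) and (13).

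*Step 4: the lower bound.* The maximum risk is at least $R(F,N_{I,u})^2/4$, so we may assume $\Psi_n\le2\omega_{I,u}$. Let $\chi$ be as in Lemma 4, with $\chi=1$ on $[-1,1]$, and let $z$ be the left endpoint of $I$. Put $\ell=h$ if $u\ge2$, and $\ell=h\vee|I|$ if $u<2$. Define

$$f_1=b\,\varepsilon\ell^{-1/2}\chi((\cdot-z)/\ell).$$

Since $\varepsilon\ell^{-1/2}\le\ell^\beta$, we have $f_1\in F$ for $b\le b_0$. Also $N_{I,u}(f_1)\ge b\,\omega_{I,u}$. Fix $b>0$ so small that $n\|f_1\|^2\le(\gamma/2)\log n$. Lemma 1 with $\nu=2$ gives

$$E_{f_1}N_{I,u}(T)\le2n^{-\gamma/4}\omega_{I,u}.$$

Hence $E_{f_1}N_{I,u}(T-f_1)\ge b\,\omega_{I,u}/2$ for large $n$. □

PROOF OF THEOREM 6. Write $h=h_n$.

*Upper bound in* (i). Apply Theorem 4 to the $k+2$ requirements

$$(\{f_0\},\|\cdot\|),\qquad(F(\alpha,M),\|\cdot\|),\qquad(G_j,N_{I_j,2}),\quad j\le k.$$

For the second we may take $r_i=Cn^{-\alpha/(2\alpha+1)}$. For the last $k$ we may take $r_i=Ch^\beta$, as is seen by averaging the data over $J_j$.

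Let $P_j$ be the projection onto the closed convex set $G_j$. Set $T=P_j\hat x$ on each $I_j$ for which $\|P_j\hat x-\hat x\|\le L\varepsilon$, and set $T=\hat x$ elsewhere. Then $\|T-\hat x\|^2\le kL^2\varepsilon^2$. By (10), $E_{f_0}\|T-f_0\|^2\le Ck\varepsilon^2$. Since $k\varepsilon^2\le h^{2\beta}$, the estimator is also rate minimax over $F(\alpha,M)$.

Let $f\in G_j$. Choose $f'\in G_j$ with $N_{I_j,2}(f'-f)\le Ch^\beta$ and $\|\hat x-f'\|\le\Delta_j$. Projection is a contraction, so $\|P_j\hat x-f'\|\le\Delta_j$. In all cases, therefore,

$$N_{I_j,2}(T-f')\le\Delta_j/\sqrt{2c_n}.$$

If $\Delta_j\le L\varepsilon$, then $T=P_j\hat x$ on $I_j$. The difference $P_j\hat x-f'$ is $\beta$-Hölder on $J_j$ with constant $2M$. Its supremum there is at most

$$2M(2h)^\beta+L\varepsilon/\sqrt{2h}\le Ch^\beta.$$

By (10), the event $\Delta_j>L\varepsilon$ contributes $O(\varepsilon^2)$ to the risk. Thus $T\in\mathcal T(A)$ for large $A$.

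*A bound for one spike.* Put $\gamma=1/(2\alpha+1)-1/(2\beta+1)$, and fix $0<b<\gamma$. Suppose that $g$ is supported in an interval $I$, that $f=g$ on $I$, and that

$$b\varepsilon^2/8\le\|g\|^2\le b\varepsilon^2,\qquad E_{f-g}\|T\|_{L_2(I)}^2\le n^{-1-\gamma+o(1)}.\tag{14}$$

Lemma 1 gives $E_f\|T\|_{L_2(I)}\le n^{(b-1-\gamma)/2+o(1)}=o(\varepsilon)$. Hence, for large $n$,

$$E_f\|T-f\|^2_{L_2(I)}\ge\|g\|^2/4\ge b\varepsilon^2/32.\tag{15}$$

*Lower bound in* (i). Let $g_j(z)=M'(c_n^\alpha-|z-z_j|^\alpha)_+$. Choose $M'\le M$ so small that $\|g_j\|^2=b\varepsilon^2$ with $b<\gamma$. Then $f_0=\sum_jg_j=\max_jg_j$ belongs to $F(\alpha,M)$. The function $f_0-g_j$ vanishes on $J_j$, and so belongs to $G_j$. For $T\in\mathcal T(A)$,

$$E_{f_0-g_j}\|T\|^2_{L_2(I_j)}\le2Ac_nh^{2\beta}=n^{-1-\gamma+o(1)}.$$

Summing (15) over $j$ gives the bound.

*Proof of* (ii). For integers $1\le l'<l$, choose disjoint intervals $K_{l,l'}\subset[0,1]$ of length $l^{-3}$. This is possible since $\sum_l(l-1)l^{-3}<1$. Inside $K_{l,l'}$ take $\lfloor2^{l'}l^{-3}/8\rfloor$ nonoverlapping intervals of length $8\cdot2^{-l'}$. At the midpoint $z_0$ of each, place the spike $M(2^{-l\alpha}-|z-z_0|^\alpha)_+$. Let $f_*$ be the sum of all the spikes. It is also their supremum, so $f_*\in F(\alpha,M)$.

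Given $n$, choose $l'$ with $h\le2^{-l'}<2h$. Let $l$ be the smallest index whose spikes have squared norm at most $b\varepsilon^2$, where $b=\gamma/2$. Then $2^{-l}\asymp c_n$. For large $n$ we have $l'<l$, and $K_{l,l'}$ contains at least $c/(h\log^3n)$ spikes.

Let $g$ be one of them, with support $I$. The function $f_*-g$ belongs to $F(\alpha,M)$ and vanishes within distance $h$ of every point of $I$. Integrating the hypothesis over $I$ gives (14). Summing (15) over these spikes yields

$$E_{f_*}\|T_n-f_*\|^2\ge\frac{c\,\varepsilon^2}{h\log^3n}=\frac{c\,h^{2\beta}}{\log^3n}.\qquad\square$$
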